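# Exact bias, sharp conditions for normality and optimal smoothing in Silverman's functional principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silverman's method smooths functional principal components by adding a roughness penalty, with weight $\alpha$, to the $L^2$ norm. For fully observed curves, Qi and Zhao bounded the bias of an eigenfunction by $O(\sqrt\alpha)$ and proved asymptotic normality for $\alpha=o(1/n)$, assuming fourth moments and smooth eigenfunctions. For a fixed simple eigenvalue, we find the leading term of the bias with no smoothness assumption. We also give necessary and sufficient conditions, on the moments and on a sequence $\alpha_n\to0$, for asymptotic normality of the eigenfunction. For Brownian motion the bias has exact order $\alpha^{5/8}$, and normality holds if and only if $\alpha_n=o(n^{-4/5})$. We then determine the second-order effect of smoothing. For Gaussian data we expand the risk for an arbitrary covariance. For a class of rough processes that includes Brownian motion and the Poisson process, the best $\alpha$ lowers the squared error by an explicit multiple of $n^{-5/4}$, and a plug-in rule attains this gain.

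*Keywords:* Functional PCA; Roughness penalty; Boundary layer; Asymptotic normality; Second-order risk

## 1. Introduction

Principal component curves estimated from functional data inherit the roughness of the sample, and are therefore usually smoothed. Rice and Silverman [15] penalized the sample variance, and their estimator was studied in [12]. Silverman [17] put the penalty into the norm instead. He proved consistency, and a formal calculation led him to a smoothing parameter $\alpha$ of order $1/n$.

Qi and Zhao [13] split the error of this estimator into a bias term and a variation term. Assuming fourth moments and eigenfunctions in $W_2^2$, they bounded the bias by $O(\alpha)$ for eigenvalues and $O(\sqrt\alpha)$ for eigenfunctions. They also proved a functional central limit theorem for the variation term on a short interval $[0,\alpha_0]$. Normality of the eigenfunctions followed for $\alpha=o(1/n)$. Lakraj and Ruymgaart [11] treated consistency and limit laws in an abstract Hilbert space by perturbation theory, and [5] extends the method to multivariate curves. For unsmoothed components, see [4, 6, 8] and, for heavy tails, [10]. Recent results for other estimators, based on discretely observed curves, are in [7, 18].

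The bounds of [13] leave three questions open. They do not give the true size of the bias. They do not say how much smoothing is compatible with normality, and they exclude the order $1/n$. Finally, they are smallest at $\alpha=0$, so they cannot show that smoothing helps.

We address these questions for a fixed simple eigenvalue and fully observed curves. The first two are settled assuming only a finite second moment. For the third we expand the risk for Gaussian data, and we construct an asymptotically optimal data-driven $\alpha$ for a class of rough, possibly non-Gaussian, processes. Optimality here is within Silverman's family of estimators.

Several ingredients are classical. We use reduced resolvents as in Kato [9]. Rice and Rosenblatt [14] discovered that the end points dominate the bias of a smoothing spline, and Lemma 2 is a continuous version of their observation. Second-order gains from smoothing a root-$n$ estimator are familiar for distribution functions [1].

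Section 2 gives notation and assumptions, and Section 3 describes the estimator. The results are stated in Section 4 and proved in Section 5.

## 2. Notations and main assumptions

We work on $[0,1]$, since a change of interval only rescales $\alpha$. Write $(f,g)$ and $\|f\|$ for the inner product and norm of $L^2=L^2([0,1])$. For operators, $\|\cdot\|$ is the operator norm, and $(f\otimes g)h=(g,h)f$. Let $W_2^m$ be the Sobolev space of order $m$. Put $[f,g]=(f'',g'')$ and $\|f\|_\alpha^2=\|f\|^2+\alpha[f,f]$.

The closed form $[\cdot,\cdot]$ on $W_2^2$ defines the nonnegative self-adjoint operator $Af=f^{(4)}$, with domain
$$\mathcal D(A)=\{f\in W_2^4: f''=f'''=0\text{ at }0\text{ and }1\}.$$
Define
$$M_\alpha=(I+\alpha A)^{-1},\qquad S_\alpha=M_\alpha^{1/2},\qquad T_\alpha=I-M_\alpha,\qquad |f|_\alpha^2=(f,T_\alpha f).$$
Then $|f|^2_\alpha=\min_g\{\|f-g\|^2+\alpha[g,g]\}$. By the spectral theorem, these operators are strongly continuous in $\alpha\ge0$, and
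$$0\le T_\alpha\le I,\qquad T_\alpha\le\max(1,\alpha/\beta)\,T_\beta\quad(\beta>0).\tag{2.1}$$
Setting $[f,f]=\infty$ outside $W_2^2$, we also have, as $\alpha\downarrow0$,
$$|f|_\alpha^2/\alpha\uparrow[f,f],\qquad \|T_\alpha f\|^2=o(\alpha)\ \text{ if }f\in W_2^2.\tag{2.2}$$

Let $X,X_1,\dots,X_n$ be i.i.d. in $L^2$, and let $\hat\Gamma=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$.

**Assumption 1.** $\mathbb E\|X\|^2<\infty$.

As $\hat\Gamma$ is translation invariant, we take $\mathbb EX=0$. Let $\Gamma=\mathbb E\,X\otimes X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\gamma_j$. Fix $k$, and put $\lambda_0=\infty$.

**Assumption 2.** $\lambda_{k-1}>\lambda_k>\lambda_{k+1}$.

Write $\lambda=\lambda_k$, $\gamma=\gamma_k$, $\xi=(X,\gamma)$ and $Q=I-\gamma\otimes\gamma$. Let $R$ equal $\lambda(\lambda-\Gamma)^{-1}$ on $\gamma^\perp$, with $R\gamma=0$. It is bounded, it has a bounded inverse on $\gamma^\perp$, and
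$$R=Q+\Gamma R/\lambda.\tag{2.3}$$
In particular, $R-I$ is $\Gamma$ times a bounded operator that commutes with $\Gamma$. Our results are expressed through
$$b_\alpha=-RT_\alpha\gamma,\qquad \tau_j(\alpha)=|\gamma_j|_\alpha^2,\qquad \omega(\alpha)=\mathbb E|X|_\alpha^2=\sum_j\lambda_j\tau_j(\alpha).$$
All three tend to zero with $\alpha$. When $\gamma\in W_2^4$, set
$$B=\gamma''(0)^2+\gamma''(1)^2,\qquad B'=\gamma'''(0)^2+\gamma'''(1)^2.$$

Call a symmetric kernel $K$ *piecewise smooth* if it is $C^4$ on the closed triangle $\{s\le t\}$. Conditions of this type go back to [16]. Put
$$\psi_K(t)=\partial_1K(t-,t)-\partial_1K(t+,t),\qquad \Sigma(K)=\int_0^1\psi_K(t)\,dt.$$
If $\Gamma$ is piecewise smooth, then $\gamma\in C^4$ by Lemma 4. Let $\Gamma^*(s,t)=\mathbb E[\xi^2X(s)X(t)]/\lambda$. The last assumption is used only in Theorem 4.5.

**Assumption 3.** The kernels $\Gamma$ and $\Gamma^*$ are piecewise smooth, $\Sigma^*=\Sigma(\Gamma^*)>0$ and $B>0$. Also $\mathbb E\|X\|^4<\infty$, and the variables $\alpha^{-1/4}\|X\|^2|X|_\alpha^2$, $0<\alpha\le1$, are uniformly integrable.

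**Remark.** (1) If $X$ is Gaussian and $\Gamma$ is piecewise smooth, then $\Gamma^*=\Gamma+2\lambda\gamma\otimes\gamma$, so $\Sigma^*=\Sigma(\Gamma)$. Uniform integrability follows from Lemma 4(ii) and the equivalence of Gaussian moments. For Brownian motion, $\gamma(t)=\sqrt2\sin(t/\sqrt\lambda)$, $B=2/\lambda^2$ and $\Sigma^*=1$.

(2) The centered Poisson process $X(t)=N(t)-t$ of rate one has the same $\Gamma$ as Brownian motion. Its fourth cumulant adds $\lambda^{-1}\int_0^{s\wedge t}(\int_u^1\gamma)^2du$ to $\Gamma^*$, so $\Sigma^*=2$. Smoothing each jump over a width $\alpha^{1/4}$ gives $|X|_\alpha\le CN(1)\alpha^{1/8}$. Hence Assumption 3 holds.

## 3. Silverman's approach to smoothed functional PCA

Let $G$ be a nonnegative compact operator. Silverman's method maximizes $(f,Gf)/\|f\|_\alpha^2$ successively, each time orthogonally to the earlier solutions in the inner product of $\|\cdot\|_\alpha$. The map $S_\alpha$ is an isometry from $L^2$ onto the space with this norm. So the successive maxima, which we call the smoothed eigenvalues of $G$, are the eigenvalues of $S_\alpha GS_\alpha$; see [17] and [13, Theorem 3.1 and Lemma 6]. They are also the eigenvalues of
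$$G^{1/2}M_\alpha G^{1/2}=G-G^{1/2}T_\alpha G^{1/2}.\tag{3.1}$$
If $S_\alpha GS_\alpha\eta=\mu\eta$ with $\mu>0$, the corresponding solution is $u=S_\alpha\eta/\|S_\alpha\eta\|$, and it satisfies
$$M_\alpha Gu=\mu u.\tag{3.2}$$

Denote the $k$th pair by $(\lambda^{[\alpha]},\gamma^{[\alpha]})$ for $G=\Gamma$, and by $(\hat\lambda^{[\alpha]},\hat\gamma^{[\alpha]})$ for $G=\hat\Gamma$. We omit the superscript when $\alpha=0$. Except in Theorem 4.2, signs are chosen to make inner products with $\gamma$ nonnegative. Where a solution is not unique, any measurable choice may be made.

## 4. Asymptotic theory

Assumptions 1 and 2 are in force throughout. We begin with the bias term. Put $r_-=1-\lambda_k/\lambda_{k-1}$, $r_+=1-\lambda_{k+1}/\lambda_k$, $r=\min(r_-,r_+)$ and $\theta_j=\sum_{i\le j}\tau_i(\alpha)$.

**Theorem 4.1.** (a) *If $\theta_{k-1}\le r_-/2$ and $\theta_k\le r_+/2$, then $\lambda^{[\alpha]}$ is simple and $0\le\lambda-\lambda^{[\alpha]}\le3\lambda\tau_k(\alpha)$. The angle $\phi$ between $\gamma^{[\alpha]}$ and $\gamma$ satisfies*
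$$\frac{\lambda}{2\lambda_1}\|QT_\alpha\gamma\|\le\tan\phi\le6\min\Big\{\frac{\|QT_\alpha\gamma\|}{r},\sqrt{\frac{\tau_k(\alpha)}r}\Big\}.$$

(b) *As $\alpha\to0$,*
$$\gamma^{[\alpha]}-\gamma=b_\alpha+o(\|b_\alpha\|),\qquad \lambda-\lambda^{[\alpha]}=\lambda\tau_k(\alpha)(1+o(1)).$$

**Corollary 4.1.** *Let $\alpha\to0$.*

(a) *We have $\lambda-\lambda^{[\alpha]}=O(\alpha)$ if and only if $\gamma\in W_2^2$. In that case $\lambda-\lambda^{[\alpha]}=\lambda[\gamma,\gamma]\alpha+o(\alpha)$ and $\|\gamma^{[\alpha]}-\gamma\|=o(\sqrt\alpha)$.*

(b) *If $\gamma\in W_2^4$, then both $\|\gamma^{[\alpha]}-\gamma\|^2$ and $\|b_\alpha\|^2$ are of the form*
$$\begin{cases}\big(\tfrac{\sqrt2}4B+o(1)\big)\alpha^{5/4}&\text{if }B>0,\\[2pt] \big(\tfrac{3\sqrt2}4B'+o(1)\big)\alpha^{7/4}&\text{if }B=0<B',\\[2pt] \big(\|R\gamma^{(4)}\|^2+o(1)\big)\alpha^2&\text{if }B=B'=0.\end{cases}$$

**Remark.** Under the assumptions of [13], $\theta_j\le\alpha j\max_{i\le j}[\gamma_i,\gamma_i]$. Hence Theorem 4.1(a) applies on the whole interval $[0,\alpha_0]$ of [13, Theorem 4.1], and adds a lower bound of the right order in $\alpha$. By Corollary 4.1(a), the rate $\sqrt\alpha$ of that theorem is never attained.

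We turn to the variation term. If $\mathbb E\|X\|^4<\infty$, then $\sqrt n(\hat\Gamma-\Gamma)$ converges in distribution, in Hilbert–Schmidt norm, to a centered Gaussian operator $Z$ [4]. Let $R_\alpha$ be defined from $S_\alpha\Gamma S_\alpha$ as $R$ is from $\Gamma$.

**Theorem 4.2.** *Suppose $\mathbb E\|X\|^4<\infty$. Let $J\subset[0,\infty)$ be any compact interval on which $\lambda^{[\alpha]}$ is positive and simple. Then $u_\alpha=\gamma^{[\alpha]}$ can be chosen continuous on $J$. With $(\hat\gamma^{[\alpha]},u_\alpha)\ge0$, the process $\sqrt n(\hat\lambda^{[\alpha]}-\lambda^{[\alpha]},\hat\gamma^{[\alpha]}-u_\alpha)$ is continuous with probability tending to one. It converges in distribution in $C(J;\mathbb R\times L^2)$ to*
$$\left(\frac{(u_\alpha,Zu_\alpha)}{\|u_\alpha\|_\alpha^2},\ \frac{(I-u_\alpha\otimes u_\alpha)S_\alpha R_\alpha S_\alpha Zu_\alpha}{\lambda^{[\alpha]}}\right).$$
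*The convergence is joint over finitely many such $k$.*

**Remark.** This extends [13, Theorem 4.2] to nonsmooth eigenfunctions and to every interval free of eigenvalue crossings. The projection $I-u_\alpha\otimes u_\alpha$, which the unit norm forces, is missing from the covariance in [13, Lemma 19].

**Theorem 4.3.** *Let $\alpha_n\to0$ be nonrandom, and let $Y=\xi\,QX$.*

(a) *The sequence $\sqrt n(\hat\gamma^{[\alpha_n]}-\gamma)$ is bounded in probability if and only if $\mathbb E\|Y\|^2<\infty$ and $\sqrt n\|b_{\alpha_n}\|=O(1)$.*

(b) *It converges in distribution to a centered Gaussian element of $L^2$ if and only if $\mathbb E\|Y\|^2<\infty$ and $\sqrt n\|b_{\alpha_n}\|\to0$. The limit has the covariance of $RY/\lambda$.*

(c) *If $\mathbb E\xi^2\|X\|^2<\infty$, then $\sqrt n(\hat\lambda^{[\alpha_n]}-\lambda)$ converges in distribution to $N(0,\operatorname{Var}\xi^2)$ if and only if $\sqrt n\,\tau_k(\alpha_n)\to0$.*

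*The "if" statements remain true for random $\alpha_n$, with the conditions on $\alpha_n$ holding in probability.*

**Remark.** (1) If $\xi$ is independent of $QX$, the condition $\mathbb E\|Y\|^2<\infty$ follows from Assumption 1.

(2) Corollary 4.2 of [13] requires $\alpha_n=o(1/n)$ for eigenfunctions. Under its assumptions, $\alpha_n=O(1/n)$ always suffices. The exact condition is $\alpha_n=o(n^{-4/5})$ for Brownian motion and the Poisson process. It is $\alpha_n=o(n^{-4/7})$ for the Brownian bridge, where $B=0<B'$.

Theorem 4.3 shows that a small $\alpha$ has no first-order effect. To study the next order, define
$$\ell_n(\alpha)=\|\hat\gamma^{[\alpha]}-\gamma\|^2,\qquad \Delta_n(\alpha)=\mathbb E\ell_n(\alpha)-\mathbb E\ell_n(0),$$
$$V(\alpha)=\sum_{j\ne k}\frac{\lambda\lambda_j}{(\lambda-\lambda_j)^2}\Big\{\frac{2\lambda}{\lambda-\lambda_j}\big(\tau_j(\alpha)-\tau_k(\alpha)\big)-\|T_\alpha\gamma_j\|^2\Big\}.$$

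**Theorem 4.4.** *Let $X$ be Gaussian. There are $\alpha_1,c,C>0$, depending only on $\Gamma$ and $k$, such that for $0\le\alpha\le\alpha_1$ and $n\ge2$,*
$$\Big|\Delta_n(\alpha)-\|b_\alpha\|^2+\frac{V(\alpha)}n\Big|\le C\big(\sqrt{\omega(\alpha)}+n^{-1/2}\big)\Big(\|b_\alpha\|^2+\frac{\omega(\alpha)}n\Big)+Ce^{-cn}.$$

**Corollary 4.2.** *Let $X$ be Gaussian, with $\gamma\in W_2^4$ and $B>0$. Let $n\to\infty$ and $\alpha\to0$.*

(a) *If $\Gamma$ is piecewise smooth and $\Sigma(\Gamma)>0$, then*
$$\Delta_n(\alpha)=\Big(\frac{\sqrt2}4B+o(1)\Big)\alpha^{5/4}-\Big(\frac{5\sqrt2\,\Sigma(\Gamma)}{16\lambda}+o(1)\Big)\frac{\alpha^{1/4}}n+O(e^{-cn}).$$

(b) *If instead $\mathbb E[X,X]<\infty$, then*
$$\Delta_n(\alpha)=\Big(\frac{\sqrt2}4B+o(1)\Big)\alpha^{5/4}-(D+o(1))\frac\alpha n+O(e^{-cn}),$$
*where*
$$D=\sum_{j\ne k}\frac{2\lambda^2\lambda_j}{(\lambda-\lambda_j)^3}\big([\gamma_j,\gamma_j]-[\gamma,\gamma]\big).$$
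*If $D>0$ and $a_n=\{8\sqrt2D/(5Bn)\}^4$, then $\inf_{\alpha\ge0}\Delta_n(\alpha)\sim\Delta_n(a_n)\sim-Da_n/(5n)$.*

**Remark.** A variance coefficient of the form $D$ already occurs in the formal calculation of [17, Section 6]. Suppose that $\mathbb E[X,X]<\infty$, $D>0$, $\gamma\in\mathcal D(A)$ and $R\gamma^{(4)}\ne0$. Then Theorem 4.4 gives the leading terms $\alpha^2\|R\gamma^{(4)}\|^2-D\alpha/n$, which confirms Silverman's order $1/n$. In case (b), however, any $\alpha\asymp1/n$ is *worse* than no smoothing, by an amount of order $n^{-5/4}$. When $D>0$, the best order is then $n^{-4}$.

For rough paths the gain holds for the loss itself, and normality is not needed. Choose a nonrandom $\beta=\beta_n\to0$ with $n\beta\to\infty$. Let $\hat\xi_i=(X_i-\bar X,\hat\gamma)$, and define
$$\hat\alpha=\frac{\beta\sum_{i=1}^n\hat\xi_i^2\,|X_i-\bar X|_\beta^2}{4n^2\hat\lambda^2\|T_\beta\hat\gamma\|^2},\qquad F(t)=\frac{\sqrt2}4Bt^{5/4}-\frac{5\sqrt2\,\Sigma^*}{16\lambda}t^{1/4}.$$
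The function $F$ is minimized at $t^*=\Sigma^*/(4\lambda B)$, where $F(t^*)=-\frac14(\Sigma^*/\lambda)^{5/4}B^{-1/4}$.

**Theorem 4.5.** *Under Assumptions 1–3, the following limits hold in probability.*

(a) *$n^{5/4}\{\ell_n(t/n)-\ell_n(0)\}\to F(t)$, uniformly for $t$ in bounded subsets of $[0,\infty)$.*

(b) *$n^{5/4}\{\inf_{\alpha\ge0}\ell_n(\alpha)-\ell_n(0)\}\to F(t^*)$.*

(c) *$n\hat\alpha\to t^*$ and $n^{5/4}\{\ell_n(\hat\alpha)-\ell_n(0)\}\to F(t^*)$.*

**Remark.** With probability tending to one, $\hat\gamma^{[\hat\alpha]}$ is strictly closer to $\gamma$ than $\hat\gamma$ is. It achieves asymptotically the whole gain available to an oracle who knows $\gamma$ and chooses $\alpha$ after seeing the data. The optimal parameter $t^*/n$ is $\lambda_k/(8n)$ for Brownian motion and $\lambda_k/(4n)$ for the Poisson process, although their covariances agree.

## 5. Proofs

We often drop $\alpha$ from the notation. The constants $c,C$ may change from line to line. For vectors, $O(\cdot)$ refers to the $L^2$ norm.

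**Lemma 1.** *Let $G_0,G$ be nonnegative compact operators. In this lemma $\lambda,\gamma,Q,R$ refer to $G_0$, whose $k$th eigenvalue is at distance $g>0$ from its neighbours. Put $\epsilon=\|G-G_0\|$ and $\kappa=\|TG_0\|$. There are $c,C$, depending only on an upper bound for $\|G_0\|+1/g$, with the following property.*

*If $\epsilon+\kappa\le c$, the $k$th smoothed eigenvalue $\mu$ of $G$ is simple. Its eigenfunction is $u=(\gamma+w)/\|\gamma+w\|$ with $w\perp\gamma$. With $w^0=\lambda^{-1}RMG\gamma$,*
$$|\mu-\lambda|\le\epsilon+\|T^{1/2}G_0T^{1/2}\|\le\epsilon+\kappa,\tag{5.1}$$
$$(\mu-QMG)w=QMG\gamma,\qquad \mu=(M\gamma,G(\gamma+w)),\tag{5.2}$$
$$\|w^0\|\le C(\epsilon+\kappa),\qquad \|w-w^0\|+\|u-\gamma-w^0\|\le C(\epsilon+\kappa)\|w^0\|.\tag{5.3}$$

**Proof.** The norms of $G_0^{1/2}TG_0^{1/2}$ and $T^{1/2}G_0T^{1/2}$ both equal the spectral radius of $TG_0$. Weyl's inequality and (3.1) therefore give (5.1) for every index, and simplicity follows.

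On $\gamma^\perp$ we have $\mu-QMG=\lambda-G_0+N$ with $\|N\|\le2(\epsilon+\kappa)$. For small $c$ this operator is invertible, with inverse $(I+RN/\lambda)^{-1}R/\lambda$. By (3.2), $u$ is then not orthogonal to $\gamma$, and the two components of (3.2) are (5.2). Hence $w=(I+RN/\lambda)^{-1}w^0$. Finally, $w^0=\lambda^{-1}R(MG-G_0)\gamma$ and $u=\gamma+w+O(\|w\|^2)$, which gives (5.3). □

For $\alpha=0$ and $H=G-G_0$, the lemma gives the usual expansions
$$\mu=\lambda+(\gamma,H\gamma)+O(\epsilon^2),\qquad u=\gamma+\lambda^{-1}RH\gamma+O(\epsilon^2).\tag{5.4}$$
Since $R=\lambda(\lambda-G_0+\lambda\gamma\otimes\gamma)^{-1}-\gamma\otimes\gamma$, the operator $R$ changes by $O(\epsilon)$ when $G_0$ is replaced by $G$.

**Proof of Theorem 4.1.** (a) Write $\mu=\lambda^{[\alpha]}$. On the span of $\gamma_1,\dots,\gamma_j$ we have $|y|^2\le\theta_j\|y\|^2$. So (3.1) and the minimax principle give $\lambda(1-r_+/2)\le\mu\le\lambda$.

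Let $a\gamma+w$, with $w\perp\gamma$, be a nonzero solution of (3.2), and put $y=\Gamma w$. Then
$$(\mu-\Gamma)w+QTy=-a\lambda QT\gamma,\qquad a(\lambda-\mu)=a\lambda\tau_k+(T\gamma,y).\tag{5.5}$$
Split $y=y_1+y_2$, where $y_1$ is the projection on $\gamma_1,\dots,\gamma_{k-1}$. Take the inner product of the first equation with $y_2-y_1$. We have $\lambda_j-\mu\ge r_-\lambda_j$ for $j<k$ and $\mu-\lambda_j\ge r\lambda_j/2$ for $j>k$. Also $(Ty,y_2-y_1)=|y_2|^2-|y_1|^2$ and $|y_1|^2\le r_-\|y_1\|^2/2$. Therefore
$$\mathcal E:=\tfrac{r_-}2\|y_1\|^2+\tfrac r2\|y_2\|^2+|y_2|^2\le|a|\lambda\,|(QT\gamma,y_2-y_1)|.\tag{5.6}$$
If $a=0$, then $y=0$, and (5.5) gives $w=0$. Hence $a\ne0$ and $\mu$ is simple. Take $a=1$, so that $\tan\phi=\|w\|$.

By (5.6), $\|y\|\le2\lambda\|QT\gamma\|/r$. Since $|y_1|+|y_2|\le\sqrt{2\mathcal E}$, (5.6) also gives $\mathcal E\le2\lambda^2\tau_k$. Thus $\|y\|\le2\lambda\sqrt{\tau_k/r}$ and $|(T\gamma,y)|\le2\lambda\tau_k$. The eigenvalue bound now follows from (5.5).

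The first equation of (5.5) reads $\mu w=QMy-\lambda QT\gamma$. With $\mu\ge\lambda/2$ and $\|T\gamma\|\le\sqrt{\tau_k}$, this gives both upper bounds on $\|w\|$. It also gives $\lambda\|QT\gamma\|\le2\lambda_1\|w\|$.

(b) Apply Lemma 1 with $G=G_0=\Gamma$. Here $\kappa\le\|T^{1/2}\Gamma\|\le\sqrt{\lambda_1\omega}\to0$ and $w^0=b_\alpha$, which proves the first claim. The second follows from (5.5), because $|(T\gamma,\Gamma w)|\le\sqrt{\tau_k\lambda_1\omega}\,\|w\|\le C\sqrt\omega\,\tau_k$. □

**Lemma 2.** *With $y=x/\sqrt2$, let $U_2(x)=e^{-y}(\cos y-\sin y)$ and $U_3(x)=\sqrt2e^{-y}\cos y$. If $f\in W_2^4$ and $h=\alpha^{1/4}$, then $T_\alpha f=f_h+O(\alpha)$ as $\alpha\to0$, where*
$$f_h(t)=h^2\Big\{f''(0)U_2\big(\tfrac th\big)+f''(1)U_2\big(\tfrac{1-t}h\big)\Big\}+h^3\Big\{f'''(0)U_3\big(\tfrac th\big)-f'''(1)U_3\big(\tfrac{1-t}h\big)\Big\}.$$

**Proof.** Both functions solve $U^{(4)}+U=0$. At zero, $(U'',U''')$ equals $(1,0)$ for $U_2$ and $(0,1)$ for $U_3$. Thus $f_h+\alpha f_h^{(4)}=0$, and the second and third derivatives of $f-f_h$ at the end points are $O(e^{-c/h})$.

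Choose a polynomial $\pi_h$ of degree at most five, with coefficients $O(e^{-c/h})$, such that $g=f-f_h-\pi_h\in\mathcal D(A)$. Then $(I+\alpha A)g=f+\alpha f^{(4)}+O(e^{-c/h})$. Applying $M$ gives $Tf=f_h+\alpha Mf^{(4)}+O(e^{-c/h})$. □

**Proof of Corollary 4.1.** Part (a) follows from Theorem 4.1(b) and (2.2). For (b), note that $\int_0^\infty U_2^2=\sqrt2/4$ and $\int_0^\infty U_3^2=3\sqrt2/4$. Lemma 2 therefore gives the first two expressions for $\|T\gamma\|^2$. In these cases $T\gamma/\|T\gamma\|$ concentrates at the end points, so it tends weakly to zero. As $R-I$ is compact, $\|b_\alpha\|\sim\|T\gamma\|$. In the third case $\gamma\in\mathcal D(A)$, and $T\gamma/\alpha=MA\gamma\to\gamma^{(4)}$. Theorem 4.1(b) completes the proof. □

**Proof of Theorem 4.2.** Since $S_\alpha$ is strongly continuous and $\Gamma$ is compact, $S_\alpha\Gamma S_\alpha$ is norm continuous. Its $k$th gap is thus bounded below on $J$, and its $k$th eigenprojection and $R_\alpha$ are norm continuous. Normalizing the projection of a fixed vector on each of finitely many subintervals, and matching signs, gives a continuous unit eigenvector $\eta_\alpha$. Moreover, $\|S_\alpha\eta_\alpha\|^2=\|u_\alpha\|_\alpha^{-2}\ge\lambda^{[\alpha]}/\lambda_1$ is bounded below on $J$. The same construction applies to $\hat\Gamma$ when $H=\hat\Gamma-\Gamma$ is small.

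Apply (5.4) to $G_0=S_\alpha\Gamma S_\alpha$ and $G=S_\alpha\hat\Gamma S_\alpha$. The map $\eta\mapsto S_\alpha\eta/\|S_\alpha\eta\|$ has derivative $(I-u_\alpha\otimes u_\alpha)S_\alpha/\|S_\alpha\eta_\alpha\|$ at $\eta_\alpha$. So the process equals the displayed expression with $\sqrt nH$ in place of $Z$, up to $O(\sqrt n\|H\|^2)$ uniformly on $J$. That expression is a bounded linear map of $Z$ into $C(J;\mathbb R\times L^2)$. The continuous mapping theorem gives the result, jointly in $k$. □

**Proof of Theorem 4.3.** By the law of large numbers in Hilbert–Schmidt space, $H=\hat\Gamma-\Gamma\to0$. Let $s_n=n^{-1}\sum_i\xi_i^2$, which tends to $\lambda$. Then $\hat\Gamma\gamma=\bar Y+s_n\gamma-\bar\xi\bar X$, and $\mathbb EY=0$. Lemma 1 with $G_0=\Gamma$, $G=\hat\Gamma$ and $\alpha=\alpha_n$ gives
$$\hat\gamma^{[\alpha_n]}-\gamma=w^0+o_p(\|w^0\|),\qquad w^0=\lambda^{-1}RM\bar Y+(s_n/\lambda)b_{\alpha_n}+O_p(n^{-1}).\tag{5.7}$$
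Suppose $\mathbb E\|Y\|^2<\infty$. Then $\sqrt n\bar Y$ has a Gaussian limit in $L^2$. By tightness and the strong convergence $T_\alpha\to0$, we have $\sqrt nT\bar Y\to0$ in probability, even for random $\alpha_n$. So (5.7) proves sufficiency in (a) and (b).

Conversely, suppose $\sqrt n(\hat\gamma^{[\alpha_n]}-\gamma)=O_p(1)$. By (5.7), $n^{-1/2}RM\sum_i\xi_iX_i=O_p(1)$. Take an independent copy of the sample, and put
$$\zeta_i=\xi_iX_i-\xi_i'X_i',\qquad \zeta_i^{(m)}=\zeta_i1\{\|\zeta_i\|\le m\}.$$
By symmetry, $2\zeta_i^{(m)}-\zeta_i$ has the law of $\zeta_i$. Hence there is an $x$ such that, for all $m$ and $n$,
$$\mathbb P\Big(\Big\|RM\sum_i\zeta_i^{(m)}\Big\|>x\sqrt n\Big)\le2\,\mathbb P\Big(\Big\|RM\sum_i\zeta_i\Big\|>x\sqrt n\Big)\le\frac1{13}.$$
For fixed $m$, the normalized sum on the left converges in distribution to a centered Gaussian element $N_m$. It satisfies $\mathbb E\|N_m\|^2=\mathbb E\|R\zeta_1^{(m)}\|^2$ and $\mathbb P(\|N_m\|>x)\le1/13$.

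Since $\mathbb E\|N_m\|^4\le3(\mathbb E\|N_m\|^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(\|N_m\|^2>\frac12\mathbb E\|N_m\|^2)\ge1/12$ unless $N_m=0$. Thus $\mathbb E\|N_m\|^2\le2x^2$. Letting $m\to\infty$ gives $\mathbb E\|R(Y-Y')\|^2<\infty$, and so $\mathbb E\|Y\|^2<\infty$. Now (5.7) forces $\sqrt n\,b_{\alpha_n}=O(1)$.

If there is also a centered Gaussian limit, then (5.7) shows that the nonrandom sequence $\sqrt n\,b_{\alpha_n}$ is relatively compact. Each of its limit points is the mean of the limit law, and hence is zero.

For (c), expand the second equation of (5.2):
$$\hat\lambda^{[\alpha_n]}-\lambda=(\gamma,H\gamma)-\lambda\tau_k+(H\gamma,w-T\gamma)-(T\gamma,\hat\Gamma w).$$
Here $\|H\gamma\|=O_p(n^{-1/2})$, $\|w\|=O_p(n^{-1/2}+\sqrt{\tau_k})$ and $\|T^{1/2}\hat\Gamma\|=o_p(1)$. The right side is therefore $s_n-\lambda-\lambda\tau_k(1+o_p(1))+o_p(n^{-1/2})$, and (c) follows. □

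The second-order results rest on a deterministic comparison of the smoothed and unsmoothed eigenfunctions of one operator. Its remainder vanishes with $\alpha$.

**Lemma 3.** *Let $G=\Gamma+H$ be nonnegative and compact. Let $\hat\lambda,\hat\gamma,\hat Q,\hat R$ be its unsmoothed quantities, and let $\ell(\alpha)$ be the squared distance from its $k$th smoothed eigenfunction to $\gamma$. Put*
$$\epsilon=\|H\|,\quad\delta=\|T^{1/2}H\|,\quad\sigma=\sqrt\omega,\quad d=\delta+\sigma\epsilon,\quad\chi=\sigma+\epsilon,$$
$$v=\|b\|^2+d^2,\qquad z=\lambda^{-1}RH\gamma,\qquad p=\hat R\gamma.$$
*If $\chi\le c$, then*
$$|z|+|Rz|+|\hat\gamma-\gamma|\le Cd,\qquad \|p+Rz\|\le C\epsilon^2,\qquad |p+Rz|\le C\epsilon d,\tag{5.8}$$
$$\ell(\alpha)-\ell(0)=\|b-Tz\|^2-2(Tz,Rz)+2(T\gamma,p)+O(\chi v).\tag{5.9}$$

**Proof.** We repeatedly use $|\Gamma f|\le C\sigma\|f\|$, $|Hf|\le\delta\|f\|$ and $|\gamma|\le C\sigma$. By (2.3), $\|T^{1/2}(R-I)\|\le C\sigma$, so $|z|+|Rz|\le Cd$.

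Put $\rho=\hat\gamma-\gamma-z$, which is $O(\epsilon^2)$ by (5.4). From $\hat\lambda\hat\gamma=G\hat\gamma$ and $\lambda z=\Gamma z+QH\gamma$ we get
$$\hat\lambda\rho=\Gamma\rho+H(\hat\gamma-\gamma)+\{(\gamma,H\gamma)-\hat\lambda+\lambda\}\gamma-(\hat\lambda-\lambda)z.$$
Hence $|\rho|\le C\epsilon d$.

Next, $p=\hat R(\gamma-\hat\gamma)=-Rz+O(\epsilon^2)$. Let $\hat c=(\hat\gamma,\gamma)=1-O(\epsilon^2)$. Using (2.3) for both $R$ and $\hat R$,
$$p+Rz=(1-\hat c)\hat\gamma-\rho+Hp/\hat\lambda+\Gamma(p/\hat\lambda+Rz/\lambda).$$
Each term has seminorm at most $C\epsilon d$. This proves (5.8).

Now apply Lemma 1 with both operators equal to $G$, noting that $\|TG\|\le C\chi$. The smoothed eigenfunction is proportional to $\hat\gamma+w$, where $w\perp\hat\gamma$, $\|w\|\le C\chi$ and $w^0=-\hat RT\hat\gamma$. We have
$$w^0=b-Tz-(\hat R-R)T\hat\gamma-RT\rho-(R-I)Tz.$$
Also $\|T\hat\gamma\|\le\|QT\gamma\|+\tau_k+Cd\le C(\|b\|+\sigma^2+d)$, and $\epsilon\sigma^2\le\sigma d$. Together with (5.3), these give
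$$w=b-Tz+O(\chi\sqrt v),\qquad \|w\|^2\le Cv.\tag{5.10}$$

Let $\mu$ be the smoothed eigenvalue. Equation (5.2) reads
$$(\hat\lambda-G)w=-\hat\lambda\hat QT\hat\gamma-\hat QTGw+(\hat\lambda-\mu)w.$$
Take the inner product with $p/\hat\lambda$. The left side becomes $(w,\gamma)$. On the right, $|(TGw,p)|\le|Gw|\,|p|\le C\chi d\|w\|$. By (5.1), $|\hat\lambda-\mu|\le\sigma^2+\delta$, so $|\hat\lambda-\mu|\,|(w,p)|\le C\chi d\|w\|$ as well. Therefore
$$(w,\gamma)=-(T\hat\gamma,p)+O(\chi v)=-(T\gamma,p)+(Tz,Rz)+O(\chi v),\tag{5.11}$$
where the last step uses (5.8) and the bound on $|\rho|$. Finally,
$$\ell(\alpha)-\ell(0)=2\hat c-\frac{2\hat c+2(w,\gamma)}{\sqrt{1+\|w\|^2}}=\|w\|^2-2(w,\gamma)+O(\chi\|w\|^2).$$
Substituting (5.10) and (5.11) gives (5.9). □

**Proof of Theorem 4.4.** Put $N=n-1$. For Gaussian data, $n\hat\Gamma/N$ has the law of $G=N^{-1}\sum_{i\le N}X_i\otimes X_i$. Rescaling does not change eigenfunctions, so we may apply Lemma 3 to $G$.

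The mean of $N$ centered i.i.d. Hilbert space variables $\zeta_i$ has fourth moment at most $CN^{-2}\mathbb E\|\zeta_1\|^4$. If $\|\zeta_1\|$ has an exponential moment, Bernstein's inequality [2, Chapter 2] bounds the probability that the norm of the mean exceeds a fixed positive level by $Ce^{-cN}$. We use these facts in Hilbert–Schmidt space, where $T^{1/2}(X\otimes X)$ has norm $|X|\,\|X\|$. By the equivalence of Gaussian moments,
$$\mathbb E\epsilon^4\le Cn^{-2},\qquad \mathbb Ed^4\le C\omega^2n^{-2}.$$
Choose $c_0$ and $\alpha_1$ so that Lemma 3 applies on $\mathcal G=\{\epsilon\le c_0\}$ for $\alpha\le\alpha_1$. Then $\mathbb P(\mathcal G^c)\le Ce^{-cn}$, and
$$\mathbb E\chi v\le C(\sigma+n^{-1/2})(\|b\|^2+\omega/n).$$

The reflection $X_i\mapsto(I-2Q)X_i$ preserves the law of the sample and the event $\mathcal G$. It reverses the signs of $z$ and $Qp$. So $(b,Tz)$ and $(T\gamma,Qp)$ integrate to zero over $\mathcal G$. The rest of $(T\gamma,p)$ is
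$$\tau_k(\gamma,p)=\tau_k(\gamma-\hat\gamma,p)=\tau_k(z,Rz)+O(\sigma^2\epsilon^3),$$
and $\sigma^2\epsilon^3\le\chi v$. By the Cauchy–Schwarz inequality, all integrals over $\mathcal G^c$ are $O(e^{-cn})$. Up to the stated error, (5.9) therefore gives
$$\Delta_n(\alpha)=\|b\|^2+\mathbb E\{\|Tz\|^2-2(Tz,Rz)+2\tau_k(z,Rz)\}.$$
As $\xi$ is independent of $QX$, the covariance of $z$ is $N^{-1}\sum_{j\ne k}\lambda\lambda_j(\lambda-\lambda_j)^{-2}\gamma_j\otimes\gamma_j$. The expectation thus equals $-V(\alpha)/N$. Since $|V|\le C\omega$, we may replace $N$ by $n$. □

**Lemma 4.** *Let $K$ be a nonnegative definite, piecewise smooth kernel.*

(i) *Its eigenfunctions with positive eigenvalues belong to $C^4$.*

(ii) *As $\alpha\to0$,*
$$\alpha^{-1/4}\operatorname{tr}(TK)\to\tfrac{\sqrt2}4\Sigma(K),\qquad \alpha^{-1/4}\operatorname{tr}\{(I-M^2)K\}\to\tfrac{5\sqrt2}{16}\Sigma(K).$$

(iii) *If $f$ is orthogonal to the linear functions, then $(f,Kf)\le C\|f\|\,\|A^{-1/2}f\|$. In particular, $\|T^{1/2}KT^{1/2}\|\le C\sqrt\alpha$.*

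**Proof.** Split the integral $Kf$ at the diagonal and differentiate. This shows that $K$ maps $L^2$ to $C^0$, $C^0$ to $C^2$, and $C^2$ to $C^4$, which proves (i). If $\varphi\in W_2^1$ vanishes at both end points, two integrations by parts give
$$(\varphi',K\varphi')=\int_0^1\psi_K\varphi^2+(\varphi,K_{12}\varphi),\tag{5.12}$$
where $K_{12}$ is the bounded kernel equal to $\partial_1\partial_2K$ off the diagonal.

The kernel of $A$ consists of the linear functions. Its other orthonormal eigenfunctions are the modes of a free beam [3, Chapter V]:
$$e_m(t)=\cosh\nu_mt+\cos\nu_mt-\varsigma_m(\sinh\nu_mt+\sin\nu_mt).$$
Here $Ae_m=\nu_m^4e_m$, $\nu_m=(m+\frac12)\pi+o(1)$ and $\varsigma_m=1+O(e^{-\nu_m})$. The function $\varphi_m(t)=\nu_m\int_0^te_m$ vanishes at both end points. It differs from $\sqrt2\sin(\nu_mt+\pi/4)$ by $o(1)$ in $L^2$. By (5.12), the Riemann–Lebesgue lemma and the compactness of $K_{12}$,
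$$\nu_m^2(e_m,Ke_m)\to\Sigma(K).$$
In the basis $e_m$ the two normalized traces are therefore Riemann sums, with limits $\pi^{-1}\Sigma(K)$ times
$$\int_0^\infty\frac{x^2\,dx}{1+x^4}=\frac{\pi\sqrt2}4\quad\text{and}\quad\int_0^\infty\Big\{\frac{x^2}{1+x^4}+\frac{x^2}{(1+x^4)^2}\Big\}dx=\frac{5\pi\sqrt2}{16}.$$
This proves (ii).

For (iii), let $f_1(t)=\int_0^tf$ and $f_2(t)=\int_0^tf_1$. Both vanish at both end points. So (5.12) gives $(f,Kf)\le C\|f_1\|^2=-C(f,f_2)$. Also $f_2=\sum_m(f,e_m)\nu_m^{-4}e_m''$, and the functions $\nu_m^{-2}e_m''$ are orthonormal. Thus $\|f_2\|=\|A^{-1/2}f\|$. The last claim follows from $\|A^{-1/2}T^{1/2}\|\le\sqrt\alpha$. □

**Lemma 5.** *Suppose $\gamma\notin\mathcal D(A)$. For each $\beta>0$ there is $c_\beta>0$ such that $\inf_{\alpha\ge\beta}\ell_n(\alpha)\ge c_\beta$ whenever $\|\hat\Gamma-\Gamma\|\le\lambda/4$.*

**Proof.** By density, $W_2^2$ has a $k$-dimensional subspace on which $(f,\Gamma f)\ge\lambda\|f\|^2/2$. The minimax principle gives $\hat\lambda^{[\alpha]}\ge c/(1+\alpha)$. By (3.2),
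$$\alpha A\hat\gamma^{[\alpha]}=\hat\Gamma\hat\gamma^{[\alpha]}/\hat\lambda^{[\alpha]}-\hat\gamma^{[\alpha]}.$$
Hence $\|A\hat\gamma^{[\alpha]}\|\le C(1+1/\beta)$ for $\alpha\ge\beta$. The set of functions in $\mathcal D(A)$ obeying this bound is closed in $L^2$ and does not contain $\gamma$. □

**Proof of Corollary 4.2.** We insert Corollary 4.1(b) into Theorem 4.4. In case (a), $\omega=O(\alpha^{1/4})$ by Lemma 4. The definition of $V$ gives
$$V=\lambda^{-1}\operatorname{tr}\{(I-M^2)\Gamma\}+O\Big(\sum_j\lambda_j^2\tau_j\Big).$$
Each term of the last sum is $O(\alpha)$ by Lemma 4(i), and the terms with $j\ge m$ add up to at most $\lambda_m\omega$. So the sum is $o(\alpha^{1/4})$, and Lemma 4(ii) finishes this case.

In case (b), $\sum_j\lambda_j[\gamma_j,\gamma_j]<\infty$. By (2.2) and dominated convergence, $\omega=O(\alpha)$ and $V/\alpha\to D$. By Lemma 5, there is a sequence $\bar\alpha_n\to0$ such that $\Delta_n>0$ on $[\bar\alpha_n,\infty)$ for large $n$. On $[0,\bar\alpha_n]$ the expansion is uniform. When $D>0$, the function $\frac{\sqrt2}4B\alpha^{5/4}-D\alpha/n$ is minimized at $a_n$, with value $-Da_n/(5n)$. □

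**Proof of Theorem 4.5.** Apply Lemma 3 to $G=\hat\Gamma$, and put $t=n\alpha$. Write $\mathcal O(x)$ for a quantity bounded by $xO_p(1)$ uniformly over $0\le\alpha\le\alpha_1$, where $\alpha_1$ is small and fixed.

*Step 1: orders of magnitude.* We have $\epsilon=O_p(n^{-1/2})$. Assumption 3, Lemma 4(ii) and a second moment calculation show that, for any nonrandom sequence $\alpha\le1$,
$$d+|\bar X|=O_p(\alpha^{1/8}n^{-1/2}).\tag{5.13}$$
Using this at $\alpha=1/n$, and then (2.1), we obtain
$$d+|\bar X|=\mathcal O\big(n^{-5/8}(1+t)^{1/2}\big),\qquad v=\mathcal O\big(n^{-5/4}(1+t)^{5/4}\big).$$
Also $|\gamma|\le C\sqrt{t/n}$. By (2.3) and Lemma 4(iii), $\|T^{1/2}(R^i-I)\|\le C\alpha^{1/4}$ for $i=1,2$.

Let $\zeta_i=\xi_iX_i-\lambda\gamma$. These variables are centered, with covariance at most $\lambda\Gamma^*$. Put $W=n^{-1}\sum_i\zeta_i$ and $z_0=RW/\lambda$. Since $z-z_0=-\bar\xi R\bar X/\lambda$,
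$$|z-z_0|+|R(z-z_0)|=\mathcal O\big(n^{-9/8}(1+t)^{1/2}\big),$$
$$|z-W/\lambda|+|Rz-W/\lambda|=\mathcal O\big(n^{-3/4}(1+t)^{1/2}\big).$$
Insert these bounds and (5.8) into (5.9), using the Cauchy–Schwarz inequality for $|\cdot|$. This gives
$$\ell_n(\alpha)-\ell_n(0)=\|b\|^2+2g(\alpha)-q(\alpha)+\mathcal O\big((\alpha^{1/8}+n^{-1/8})\,n^{-5/4}(1+t)^{5/4}\big),\tag{5.14}$$
where
$$g(\alpha)=(T^2\gamma,z_0)-(T\gamma,Rz_0),\qquad q(\alpha)=\lambda^{-2}(W,(I-M^2)W).$$
Moreover, $0\le q(\alpha)\le2\lambda^{-2}|W|^2=\mathcal O(n^{-5/4}(1+t))$.

*Step 2: the linear term is negligible.* We have $\alpha\,\partial_\alpha T=TM$. So $\alpha g'(\alpha)$ is a linear combination of two terms $(R^if,W)$, with $i\in\{1,2\}$ and $f\in\{TM\gamma,T^2M\gamma\}$. These $f$ are orthogonal to the linear functions. They satisfy $\|f\|\le\|T\gamma\|\le C\alpha^{5/8}$ by Lemma 2, and $\|A^{-1/2}f\|\le\sqrt{\alpha\tau_k}\le C\alpha$.

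Since $\|(R^i-I)f\|\le C\|\Gamma^{1/2}f\|$, Lemma 4(iii) gives
$$\mathbb E(R^if,W)^2\le Cn^{-1}\{(f,\Gamma^*f)+(f,\Gamma f)\}\le Cn^{-1}\alpha^{13/8}.$$
As $13/16>4/5$, it follows that $\mathbb E\int_0^1x^{-4/5}|g'(x)|\,dx\le Cn^{-1/2}$. Because $g(0)=0$,
$$g(\alpha)=\mathcal O(\alpha^{4/5}n^{-1/2})=\mathcal O(n^{-13/10}t^{4/5}).\tag{5.15}$$

*Step 3: the quadratic term concentrates.* Fix $t>0$, and put $h=(t/n)^{1/4}$ and $\Phi=I-M^2\le2T$. Then
$$n(W,\Phi W)=\frac1n\sum_i(\zeta_i,\Phi\zeta_i)+\frac1n\sum_{i\ne j}(\zeta_i,\Phi\zeta_j).$$
The variables $(\zeta_i,\Phi\zeta_i)/h$ are uniformly integrable by Assumption 3. Their mean tends to $\frac{5\sqrt2}{16}\lambda\Sigma^*$ by Lemma 4(ii), so the weak law of large numbers applies to them. The second term has mean zero. By Lemma 4, its variance is at most
$$2\lambda^2\|\Phi^{1/2}\Gamma^*\Phi^{1/2}\|\operatorname{tr}(\Phi\Gamma^*)=O(h^3)=o(h^2).$$
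Hence $n^{5/4}q(t/n)\to\frac{5\sqrt2}{16}(\Sigma^*/\lambda)t^{1/4}$ in probability. Since $q$ is nondecreasing and the limit is continuous, the convergence is uniform on bounded sets. With (5.14), (5.15) and Corollary 4.1(b), this proves (a).

*Step 4: large values of $\alpha$.* We have $\ell_n(0)=O_p(1/n)$. By Lemma 5, there is a sequence $\bar\alpha_n\to0$ such that $\inf_{\alpha\ge\bar\alpha_n}\ell_n(\alpha)>\ell_n(0)$ with probability tending to one. For $t_0\ge1$ and $t_0\le t\le n\bar\alpha_n$, (5.14) and (5.15) give
$$n^{5/4}\{\ell_n(t/n)-\ell_n(0)\}\ge t^{5/4}\Big\{\frac{\sqrt2}4B-o_p(1)-O_p(1)t_0^{-1/4}\Big\},$$
where the stochastic terms do not depend on $t$ or $t_0$. For large $t_0$ and $n$, the right side is positive with probability arbitrarily close to one. So (b) follows from (a).

*Step 5: the plug-in rule.* By (5.8) and (5.13), $\|T_\beta(\hat\gamma-\gamma)\|=O_p(\beta^{1/8}n^{-1/2})=o_p(\beta^{5/8})$. Lemma 2 then gives $\beta^{-5/4}\|T_\beta\hat\gamma\|^2\to\frac{\sqrt2}4B$ in probability. Uniform integrability and Lemma 4(ii) give
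$$\beta^{-1/4}n^{-1}\sum_i\xi_i^2|X_i|_\beta^2\to\tfrac{\sqrt2}4\lambda\Sigma^*\quad\text{in probability}.$$
This limit is unchanged when $\xi_i$ and $X_i$ are replaced by $\hat\xi_i$ and $X_i-\bar X$. Indeed,

- $|\hat\xi_i-\xi_i|\le\|\hat\gamma-\gamma\|\,\|X_i\|+\|\bar X\|$;
- $n^{-1}\sum_i(1+\|X_i\|^2)|X_i|_\beta^2=O_p(\beta^{1/4})$;
- $|\bar X|_\beta^2\,n^{-1}\sum_i\hat\xi_i^2=O_p(\beta^{1/4}/n)$.

Thus $n\hat\alpha\to\Sigma^*/(4\lambda B)$ in probability. The uniform convergence in (a) gives the rest of (c). □
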